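\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{InformalTheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathscr{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Sharp Euclidean Representations of Finite-Precision Data via Snowflake Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any $k$ points in a Euclidean space embed into $\R^m$ with distortion about $k^{2/m}$, and this is optimal for even $m$. Kratsios, Neuman and Pammer use this estimate to bound generalization on digital computers. Their data are floating-point vectors, but the estimate makes no use of that fact. We ask how the best distortion depends on the number format. For fixed even $m$ and mantissas bounded by $M$, we show that the worst case over all ambient dimensions and exponent ranges is $k^{o(1)}\min\{\sqrt M\,k^{1/m},k^{2/m}\}$. The upper bound also holds for odd $m$. In any fixed format the optimal exponent is therefore $1/m$, the value forced by sphere packing. The main step is an embedding theorem for snowflakes: if $\delta$ is any metric on $k$ points and $0<\theta<1$, then $\delta^\theta$ embeds into $\R^m$ with distortion $k^{\max\{1,2\theta\}/m+o(1)}$. This exponent is optimal whenever $m$ is even or $\theta\le1/2$.
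\end{abstract}

\section{Introduction}

The vectors available to a digital computer form a finite set. In \cite{KNP}, Kratsios, Neuman and Pammer model this set by
\[
\R^d_{p,M}=\big\{(a_12^{-j_1},\dots,a_d2^{-j_d}):\ a_i\in\{-M,\dots,M\},\ j_i\in\{0,\dots,p\}\big\},
\]
where $M\ge1$ bounds the mantissa and $p\ge0$ is the exponent range. They represent a $k$-point data set in a low-dimensional space $\R^m$ and transfer concentration inequalities from $\R^m$ back to the data. The resulting generalization bounds are proportional to the distortion of the representation. For fixed $m$ with $2\le m<d$, the distortion they use is $k^{2/m}$ up to logarithms. It comes from a theorem of Matou\v{s}ek \cite{Mat90} on arbitrary point sets, so it is the same for one-bit data as for real numbers.

\paragraph{The representation problem}
Is finite-precision data easier to represent, and what does each bit of precision cost? We have not found this question in the literature. There is no immediate reason to expect a gain. Even for $M=1$, the set $\R^d_{p,M}$ has unbounded doubling dimension as $d$ grows, and an unbounded ratio between its largest and smallest distances as $d$ or $p$ grows. Nevertheless the gain is large, and the mantissa alone controls it.

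\begin{InformalTheorem}[The price of precision]
Fix an even dimension $m$. The largest distortion needed to represent $k$ points of $\R^d_{p,M}$ in $\R^m$, over all $d$ and $p$, is
\[
k^{o(1)}\cdot\begin{cases}\sqrt M\,k^{1/m}&\text{if }1\le M\le k^{2/m},\\ k^{2/m}&\text{if }M\ge k^{2/m}.\end{cases}
\]
If $M=k^{o(1)}$, it is $k^{1/m+o(1)}$ in odd dimensions as well.
\end{InformalTheorem}

Up to the factor $k^{o(1)}$, each mantissa bit thus costs a factor $\sqrt2$, until the data are as hard as real vectors. At the other end, no set of $k$ binary vectors is substantially harder than $k$ equidistant points.

\paragraph{Snowflakes}
If $\delta$ is a metric and $0<\theta<1$, the metric $\delta^\theta$ is called a $\theta$-\emph{snowflake}. A floating-point coordinate takes at most $M$ values between any $t>0$ and $2t$. This implies that the Euclidean distance on $\R^d_{p,M}$ is within a factor $4\sqrt M$ of a $\frac12$-snowflake. The representation problem then becomes a question about snowflakes of arbitrary finite metrics, and most of the paper is spent answering it.

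\subsection{Summary of contributions}
Theorem~\ref{thm:snow} gives the worst-case distortion exponent of $\theta$-snowflakes in every even dimension, and in every dimension when $\theta\le1/2$. Theorem~\ref{thm:float} gives the precision law stated above. Corollary~\ref{cor:stat} inserts it into the bounds of \cite{KNP}. For fixed-point data and even $m$, Corollary~\ref{cor:fixed} also determines the dependence on the ambient dimension.

\subsection{Outline of paper}
Section~\ref{s:prelim} fixes notation and compares floating-point vectors with snowflakes. Section~\ref{s:main} states the two theorems. Sections~\ref{s:stat} and~\ref{s:fixed} give the corollaries. The proofs are in Section~\ref{s:proofs} and the Appendix.

\subsection{Comparison with related work}

\paragraph{Embeddings into a fixed dimension}
Building on \cite{Bou,JL}, Matou\v{s}ek \cite{Mat90} proved that every $k$-point metric embeds into $\R$ with distortion $O(k)$ and into $\R^m$ with distortion $O(k^{2/m}\log^{3/2}k)$. He also proved the lower bound $\Omega(k^{1/\lceil m/2\rceil})$ by a topological argument, which we reuse. Smaller exponents are known for classes with a combinatorial structure. Examples are weighted trees, with distortion $O(k^{1/(m-1)})$ \cite{Gup}, ultrametrics, with $O(k^{1/m})$ \cite{BCIS}, and unweighted outerplanar graphs in the plane, with $O(\sqrt k)$ \cite{BDHM}. See \cite{MS} for an overview and for hardness results. For subsets of $\{0,1\}^d$ with $d$ unrestricted and $m\ge2$, we know of no published exponent below that of general metrics.

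\paragraph{Snowflakes and number formats}
Assouad's theorem \cite{Ass} embeds snowflakes of doubling spaces with bounded distortion; see \cite{NN,NR} for the quantitative theory. There the target dimension grows with the doubling constant. Here it is fixed, and there is no doubling assumption. The geometry of number formats is studied in \cite{ZC} for a different purpose, the approximation of directions.

\paragraph{Sources of the method}
Our final step is the general position argument behind the Menger--N\"obeling theorem \cite{HW}. Lemma~\ref{lem:flat} is a discrete, quantitative relative of Bate's theorem that Lipschitz maps can be perturbed so as to collapse sets of fractional dimension \cite{Bate}. Its induction on scales was suggested by Guth's proof of the multilinear Kakeya inequality \cite{Guth}, and its clusters by the Lipschitz light maps of Cheeger and Kleiner \cite{CK}. Lemma~\ref{lem:allflat} uses the finite union argument for Nagata dimension \cite{LS}. Joint small-ball estimates for random Lipschitz functions go back to Feige \cite{Fei}, and telescoping the growth of balls is standard; see \cite{KLMN}. We prove the versions of these tools that we need.

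\section{Preliminary}\label{s:prelim}

\subsection{Background and notation}

\paragraph{On metric spaces}
Let $\delta$ be a pseudometric on a finite set $\X$. We write $B(x,r)$ for the closed ball and $|A|$ for cardinality. A set is $r$-\emph{separated} if its points are at mutual distance at least $r$. An $r$-\emph{chain} is a finite sequence whose consecutive points are at distance at most $r$. A set is $r$-\emph{connected} if any two of its points are joined by an $r$-chain inside it. The maximal $r$-connected subsets of a set are its $r$-\emph{components}.

\paragraph{On distortion}
The distortion of an injective map $\varphi$ is $\tau(\varphi)=\operatorname{Lip}(\varphi)\operatorname{Lip}(\varphi^{-1})$. We let $\tau_m(\X)$ be its infimum over maps $\varphi:\X\to(\R^m,\|\cdot\|_2)$. Subsets of $\R^d_{p,M}$ carry the Euclidean distance. We put $\bar m=2\lceil m/2\rceil$, so that $\bar m=m$ for even $m$.

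\paragraph{On quoted results}
The proofs of our theorems use Matou\v{s}ek's two upper bounds stated above and two classical facts. Kirszbraun's theorem says that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. The van Kampen--Flores theorem \cite[Section~5.1]{MatBU} says that every continuous map from the $q$-skeleton of the $(2q+2)$-simplex into $\R^{2q}$ identifies two points lying in disjoint faces.

\subsection{Floating-point vectors as snowflakes}

\begin{proposition}[Comparison with a snowflake]\label{prop:compare}
For all $d,p,M$ there is a metric $\delta$ on $\R^d_{p,M}$ such that
\[
\sqrt{\delta(x,y)}\le\|x-y\|_2\le4\sqrt M\,\sqrt{\delta(x,y)}\qquad\text{for all }x,y\in\R^d_{p,M}.
\]
\end{proposition}

The proof is in Section~\ref{s:pfcompare}.

\section{Set-up and main results}\label{s:main}

\subsection{A result on snowflakes of finite metric spaces}
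Let $\sigma_m(k,\theta)$ be the supremum of $\tau_m(\X,\delta^\theta)$ over all metric spaces $(\X,\delta)$ with at most $k$ points.

\begin{theorem}[Snowflakes in a fixed dimension]\label{thm:snow}
Let $m\ge1$, $0<\theta<1$ and $\eps>0$. There are $c=c(m)>0$ and $C=C(m,\theta,\eps)$ such that, for all $k\ge2$,
\[
c\,k^{\max\{1/m,\ 2\theta/\bar m\}}\le\sigma_m(k,\theta)\le C\,k^{\max\{1/m,\ 2\theta/m\}+\eps}.
\]
\end{theorem}

In even dimensions there is a transition at $\theta=1/2$. Below it the exponent is determined by volume, and above it by topology. Euclidean distance on binary data sits exactly at the transition.

\subsection{A result on floating-point data}
Let $\tau_m(k,M)$ be the supremum of $\tau_m(\X)$ over all $d$, all $p$, and all $\X\subset\R^d_{p,M}$ with at most $k$ points.

\begin{theorem}[The price of precision]\label{thm:float}
Let $m\ge1$ and $\eps>0$. There are $c=c(m)>0$ and $C=C(m,\eps)$ such that, for all $k\ge2$ and $M\ge1$,
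\[
c\max\Big\{k^{1/m},\ \min\big\{\sqrt M\,k^{1/\bar m},\,k^{2/\bar m}\big\}\Big\}\le\tau_m(k,M)\le C\,k^{\eps}\min\big\{\sqrt M\,k^{1/m},\,k^{2/m}\big\}.
\]
The lower bound is attained by integer vectors, so it holds for each $p$ separately.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Worst-case distortion of $k$ points in $\R^m$, up to a factor $k^{o(1)}$}
\begin{tabular}{@{}llll@{}}
\toprule
Data & Upper bound & Matching lower bound & Reference\\
\midrule
real vectors & $k^{2/m}$ & $m$ even & \cite{Mat90}\\
$\theta$-snowflakes & $k^{\max\{1,2\theta\}/m}$ & $m$ even, or $\theta\le1/2$ & Theorem~\ref{thm:snow}\\
$\R^d_{p,M}$ with $M\le k^{2/m}$ & $\sqrt M\,k^{1/m}$ & $m$ even & Theorem~\ref{thm:float}\\
$\R^d_{p,M}$ with $M=k^{o(1)}$ & $k^{1/m}$ & all $m$ & Theorem~\ref{thm:float}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
For odd $m$, our bounds do not match when $\theta>1/2$ or when $M$ is a power of $k$. In the range $M\le k^{2/(m+1)}$, the two sides of Theorem~\ref{thm:float} differ by a factor of at most $k^{1/(m(m+1))+o(1)}$. Our constants are large, so the results describe exponents and are not numerical guarantees.
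\end{remark}

\section{Ramifications on statistical learning}\label{s:stat}

Let $\mathbb P$ be a probability measure on a finite metric space $\X$, let $\mathbb P^N$ be the empirical measure of $N$ independent samples, and let $\mathcal W$ be the $1$-Wasserstein distance. For $m\ge3$ and any embedding $\varphi:\X\to\R^m$, \cite[Theorem~1(i)]{KNP} states that
\[
\mathbb E\,\mathcal W(\mathbb P,\mathbb P^N)\le\tilde C_m\,\tau(\varphi)\diam(\X)\,N^{-1/m},
\]
where $\tilde C_m$ depends only on $m$. Theorem~\ref{thm:float} gives the following at once.

\begin{corollary}[Precision-dependent constants]\label{cor:stat}
If $\X\subset\R^d_{p,M}$ has $k$ points, $m\ge3$ and $\eps>0$, then
\[
\mathbb E\,\mathcal W(\mathbb P,\mathbb P^N)\le C(m,\eps)\,k^\eps\sqrt M\,\diam(\X)\,(k/N)^{1/m}.
\]
\end{corollary}

The same substitution applies to the generalization and reconstruction bounds of \cite[Theorem~2]{KNP}, since their product metric on $\R^d_{p,M}\times\R^1_{p,M}$ is within a factor $\sqrt2$ of the Euclidean one. With distortion $k^{2/m}$, the bound becomes informative when $N$ is about $k^2$. In a fixed format it now does so at $N=k^{1+o(1)}$. This is optimal: for the uniform measure on $k$ standard basis vectors and $N\le k/2$, half of the mass is unobserved, so $\mathcal W\ge\diam(\X)/2$.

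Corollary~\ref{cor:stat} is not a new statistical rate, because total variation already gives $\diam(\X)\min\{1,\sqrt{k/N}\}$. It shows that, in a fixed format, passing through a Euclidean representation costs only $k^{o(1)}$ against the best bound of the form $C(k)\diam(\X)N^{-1/m}$.

\section{Application to fixed-point data}\label{s:fixed}

\subsection{Setting}
Up to scaling, fixed-point vectors form the uniform grid $\R^d_{0,M}=\{-M,\dots,M\}^d$. The extremal sets of Theorem~\ref{thm:float} use a large ambient dimension, and we now prescribe this parameter too. Let $\tau_m^{\rm fix}(k,M,d)$ be the largest value of $\tau_m(\X)$ over subsets of $\R^d_{0,M}$ with at most $k$ points.

\subsection{Result}
\begin{corollary}[Size, precision and ambient dimension]\label{cor:fixed}
Fix an even $m$. As $k\to\infty$, uniformly in $M\ge1$ and $d\ge\log_2k$,
\[
\tau^{\rm fix}_m(k,M,d)=k^{o(1)}\max\Big\{k^{1/m},\ \min\big\{M\sqrt d,\ \sqrt M\,k^{1/m},\ k^{2/m}\big\}\Big\}.
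\]
\end{corollary}

The proof is in the Appendix.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{s:pfcompare}

Write $F=\R^1_{p,M}$. A \emph{gap} is an interval between consecutive elements of $F$. For $x,y\in F$, let $\delta_1(x,y)$ be the sum of the squared lengths of the gaps between $x$ and $y$. This is a metric, and $\delta_1(x,y)\le|x-y|^2$.

For the reverse bound, we may assume by symmetry that $x<y$ and $|x|\le y$. Each positive element of $F$ is an odd integer $b\le M$ times a power of two, and each $b$ contributes at most one element to $(y/2,y]$. Let $x'$ be the larger of $x$ and $\max\{z\in F:z\le y/2\}$. Then $[x',y]$ consists of at most $M$ gaps, and $y-x'\ge\min\{y-x,y/2\}\ge(y-x)/4$. The Cauchy--Schwarz inequality gives $\delta_1(x,y)\ge(y-x)^2/(16M)$. Now take $\delta(x,y)=\sum_{i=1}^d\delta_1(x_i,y_i)$. \qed

\subsection{Proof of Theorem~\ref{thm:snow}}

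The embedding is built one scale at a time. At each scale, the growth of the balls around a point assigns it an integer dimension, and we flatten the map so that a point of dimension $j$ lands on a $j$-simplex. Two points can be separated by general position if their dimensions add up to less than $m$. A ball has at most $k$ points, so every pair soon reaches such a scale. Random perturbations ensure that only a bounded number of vertices need to be placed in each region of $\R^m$. Flattening increases the Lipschitz constant, and the main difficulty is to keep the increase small enough for the snowflake to absorb it. This is done in Lemma~\ref{lem:flat}.

Until the upper bound is proved, $|\X|=k$, and $\|\cdot\|$ is the maximum norm, used on all target spaces. This changes distortion by a factor of at most $\sqrt m$. We take $k$ large in terms of all fixed parameters. In particular, any fixed power of $\log k$ is smaller than any fixed positive power of $k$. Bounded values of $k$ are covered by the $O(k)$ embedding into the line.

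\begin{lemma}[Random Lipschitz maps]\label{lem:noise}
There is $\lambda=O(\log^{3/2}k)$ with the following property. For every pseudometric $\delta$ on $\X$, every $r>0$ and every $n\ge1$, there is a random map $\xi:\X\to[-1,1]^n$ which is always $(1/r)$-Lipschitz and satisfies
\[
\Pr\big(\|\xi(x_i)-\xi(x_0)-b_i\|\le\rho\ \text{ for }i=1,\dots,t\big)\le(\lambda\rho)^{nt}
\]
for all $t\ge1$, all $r$-separated points $x_0,\dots,x_t$, all $b_i\in\R^n$ and all $\rho>0$.
\end{lemma}

We call $\xi$ a \emph{noise at scale $r$}.

\begin{proof}
Taking independent coordinates reduces the claim to $n=1$. Let $s=\lceil\log_2k\rceil+1$, and define $w_x\in\R^{\X}$ by $w_x(z)=(1-2\delta(x,z)/r)_+^s$. Then $\|w_x\|_2\ge1$. For $a,b\in[0,1]$, distinguishing whether $\max\{a,b\}\ge1/2$ gives
\[
|a^s-b^s|\le s|a-b|\,(2a^s+2b^s+1/k).
\]
Hence $\|w_x-w_y\|_2\le10s\,r^{-1}\delta(x,y)\max\{\|w_x\|_2,\|w_y\|_2\}$. The unit vectors $e_x=w_x/\|w_x\|_2$ therefore satisfy $\|e_x-e_y\|_2\le20s\,\delta(x,y)/r$. They have disjoint supports when $\delta(x,y)\ge r$.

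Let $G(x)$ be the inner product of $e_x$ with a standard Gaussian vector. By a union bound, there is $\Lambda=O(\log^{3/2}k)$ such that, with probability at least $1/2$, the function $G$ is bounded by $\Lambda$ and is $(\Lambda/r)$-Lipschitz. Let $\xi$ be $G/\Lambda$ conditioned on this event. Before conditioning, $G(x_0),\dots,G(x_t)$ are independent standard normal variables. The probability in question is thus at most $2(\Lambda\rho)^t$, and $\lambda=2\Lambda$ works.
\end{proof}

The next lemma says that a set whose growth exponent is below $j+1$ can be made $j$-dimensional at scale $\rho$. Large distances shrink by only a factor of about $u^2$, although the range of scales is $u^Q$.

\begin{lemma}[Flattening a set of slow growth]\label{lem:flat}
Fix $\eta,\gamma>0$ and integers $Q\ge1$ and $0\le j<m$. Put $u=k^\eta$. Let $\delta$ be a pseudometric on $\X$, let $\rho>0$, and suppose that $Y\subset\X$ satisfies
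\[
|B(y,u^Q\rho)|\le u^{Q(j+1-\gamma)}|B(y,\rho)|\qquad\text{for all }y\in Y.
\]
Then there are a pseudometric $\delta'$ on $\X$ and a decomposition $Y=Y_0\cup\dots\cup Y_j$ such that:
\begin{enumerate}
\item[(a)] $\delta'\le\delta\le u^Q\rho+u^2\delta'$;
\item[(b)] every subset of a set $Y_c$ that is $\rho/(2m)$-connected for $\delta$ has $\delta'$-diameter at most $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $\rho=1$. For $1\le i\le Q$, set
\[
H_i=\{y\in\X:|B(y,u^i)|\le u^{j+1-\gamma}|B(y,u^{i-1})|\}.
\]
By telescoping, $Y\subset H_1\cup\dots\cup H_Q$. Let $Z_i$ be a maximal subset of $H_i$ with mutual distances greater than $2u^{i-1}$. For $x\in\X$ and $z\in Z_i\cap B(x,u^i/4)$, we have $B(z,u^{i-1})\subset B(x,u^i/2)\subset B(z,u^i)$. The balls on the left are disjoint, so
\begin{equation}\label{eq:net}
|Z_i\cap B(x,u^i/4)|\le u^{j+1-\gamma}.
\end{equation}

\emph{Step 1: a slicing map.} Put $s=\lceil2\log_2k\rceil$. We find a $1$-Lipschitz map $g:\X\to\R^j$ with the following property.
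\begin{quote}
$(*)$ For every $x\in\X$ and $1\le i\le Q$, there are at least $u/(100s)$ disjoint closed intervals of length $3u^{i-1}$ in $(0,u^i/4]$, none of which contains $\delta(x,y)$ for any $y\in H_i$ with $\|g(y)-g(x)\|\le2u^{i-1}$.
\end{quote}
Let $w_i=u^i/(8s)$. Take independent noises $\xi_i:\X\to[-1,1]^j$ at the scales $w_i$, and set $g=Q^{-1}\sum_iw_i\xi_i$. If $j=0$, the map $g$ is constant.

Fix $x$ and $i$. For $1\le v\le s$, let $I_v=[(2v-1)w_i,2vw_i]$, and let $n_v$ count the points $z\in Z_i$ with $\delta(x,z)\in I_v$ and $\|g(z)-g(x)\|\le4u^{i-1}$. If $\delta(x,z_v)\in I_v$ for each $v$, then $x,z_1,\dots,z_s$ are $w_i$-separated. Condition on the noises other than $\xi_i$. By \eqref{eq:net} and Lemma~\ref{lem:noise},
\[
\mathbb E\prod_{v=1}^sn_v\le\Big(u^{j+1-\gamma}\big(32Qs\lambda/u\big)^j\Big)^s\le\big(u^{1-\gamma/2}/2\big)^s.
\]
By Markov's inequality, all the $n_v$ exceed $u^{1-\gamma/2}$ with probability at most $2^{-s}\le k^{-2}$. There are $Qk$ pairs $(x,i)$. We can therefore fix $g$ so that each pair has some $v$ with $n_v\le u^{1-\gamma/2}$.

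The corresponding $I_v$ contains $\lfloor u/(64s)\rfloor$ disjoint half-open intervals of length $8u^{i-1}$. Discard those that contain $\delta(x,z)$ for a point $z$ counted by $n_v$. At least $u/(100s)$ remain. From each of them keep the closed middle part of length $3u^{i-1}$. Every point of $H_i$ is within $2u^{i-1}$ of $Z_i$, so $(*)$ follows.

\emph{Step 2: the new pseudometric.} A \emph{cluster} is a $1$-connected subset of $Y$ whose image under $g$ has diameter at most $1$. Allow a move between any two points at cost equal to their $\delta$-distance, and a move between two points of a common cluster at cost $1$. Let $\delta'(x,y)$ be the least total cost of travelling from $x$ to $y$. Then $\delta'\le\delta$, and clusters have $\delta'$-diameter at most $1$.

For $0\le c\le j$, let $Y_c$ consist of the $y\in Y$ such that every coordinate of $g(y)$ is at distance at least $1/(2j+2)$ from $\Z+c/(j+1)$. Each of the $j$ coordinates excludes at most one value of $c$, so these sets cover $Y$. If the $g$-images of two points of $Y_c$ lie in different cubes of the unit grid shifted by $c/(j+1)$, then the points are at distance at least $1/(j+1)\ge1/m$. A $1/(2m)$-connected subset of $Y_c$ is therefore a cluster, which proves (b).

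\emph{Step 3: long journeys remain expensive.} A \emph{route} is a sequence $x_0,\dots,x_n$ with a nonnegative weight on each step, subject to two conditions:
\begin{itemize}
\item each step either has weight at least its $\delta$-length, or has length at most $1$ and both ends in $Y$;
\item $\|g(x_a)-g(x_b)\|$ is at most $1$ plus the total weight between the positions $a$ and $b$.
\end{itemize}
A block of consecutive terms of a route is again a route. Any sequence of moves yields a route whose total weight is at most its cost. To see this, expand each cluster move into a $1$-chain inside the cluster, with weight $1$ on its first step and $0$ on the others.

We claim the following for $0\le i\le Q$:
\begin{quote}
a route that avoids $H_{i+1}\cup\dots\cup H_Q$ and has $\delta(x_0,x_n)\ge u^i$ has total weight at least $u^{i-1}(100s)^{-i}$.
\end{quote}
For $i=0$ the route avoids $Y$, so its weight is at least $1$. Let $i\ge1$. We may assume that the weight is less than $u^{i-1}$. Then every step has length at most $u^{i-1}$, and $\|g(x_a)-g(x_0)\|\le2u^{i-1}$ for all $a$.

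Let $J$ be one of the intervals given by $(*)$ for $(x_0,i)$. Let $b$ be the first position at which the distance from $x_0$ exceeds $\max J$. Let $a$ be the last earlier position at which it is below $\min J$. The points $x_{a+1},\dots,x_{b-1}$ have their distances from $x_0$ in $J$, so they avoid $H_i$. The bound on the step lengths gives $\delta(x_{a+1},x_{b-1})\ge u^{i-1}$. By induction, this block has weight at least $u^{i-2}(100s)^{-(i-1)}$. Different intervals give disjoint blocks, and there are at least $u/(100s)$ intervals. This proves the claim.

Finally, cut an arbitrary route into blocks, ending each block as soon as it reaches distance at least $u^Q$ from its own start. The unfinished last block has its ends at distance less than $u^Q$. A finished block has weight $W\ge u^{Q-1}(100s)^{-Q}$, and its ends are at distance at most $u^Q+\max\{1,W\}\le u^2W$. Summing over the blocks gives (a).
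\end{proof}

We now fix the parameters for the upper bound. If $\theta<1/2$, then $\delta^\theta=(\delta^{2\theta})^{1/2}$ is a $\frac12$-snowflake. We may therefore assume that $1/2\le\theta<1$. Fix $0<\eps<1/4$ and an integer $Q$, and define $L$ and $u$, so that
\begin{equation}\label{eq:param}
Q\ge6m^2/\eps,\qquad(1-\theta)Q\ge3m+2,\qquad L=k^\eps,\qquad u=L^{1/Q}.
\end{equation}
For $r>0$, let $\dim_r(x)$ be the least integer $j\ge0$ with $|B(x,Lr)|\le L^{j+1-\eps}|B(x,r)|$. Then
\begin{equation}\label{eq:dim}
\dim_r(x)<\log_L\frac{|B(x,Lr)|}{|B(x,r)|}+\eps.
\end{equation}

\begin{lemma}[Flattening all dimensions at once]\label{lem:allflat}
For every $r>0$ there are a pseudometric $\delta'$ on $\X$ and sets $X_0,\dots,X_{m-1}\subset\X$ such that:
\begin{enumerate}
\item[(a)] $\delta'\le\delta\le Lr/2+u^{2m}\delta'$;
\item[(b)] if $\dim_r(x)=j<m$, then $x\in X_0\cup\dots\cup X_j$;
\item[(c)] every subset of a set $X_c$ that is $ur$-connected for $\delta$ has $\delta'$-diameter at most $2u^{m+1}r$.
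\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $r=1$. Start with $\delta_0=\delta$ and with all the $X_c$ empty. We perform steps $j=0,\dots,m-1$. Before step $j$ we maintain two properties. First,
\[
\delta_j\le\delta\le jL/u+u^{2j}\delta_j.
\]
Second, the subsets of each $X_c$ that are $u$-connected for $\delta$ have $\delta_j$-diameter at most $2u^{j+1}$.

At step $j$, apply Lemma~\ref{lem:flat} to $\delta_j$ and $Y=\{x:\dim_1(x)=j\}$, with $\rho=u^{j+2}$, with $\gamma=\eps/2$, and with $Q_j=Q-3j-3$ in place of $Q$. We check its hypothesis. The $\delta_j$-ball about $y$ of radius $u^{Q_j}\rho=u^{Q-2j-1}$ lies in the $\delta$-ball $B(y,L)$. The $\delta_j$-ball of radius $\rho$ contains $B(y,1)$. Finally, $Q(j+1-\eps)\le Q_j(j+1-\eps/2)$ by \eqref{eq:param}.

Let $\delta_{j+1}$ be the resulting pseudometric. The first property persists by Lemma~\ref{lem:flat}(a). For $c\le j$, replace $X_c$ by $X_c\cup Y_c$. Along a $u$-chain in this union, successive visits to $Y_c$ are at $\delta_j$-distance at most $2u^{j+1}+2u\le\rho/(2m)$. By Lemma~\ref{lem:flat}(b), these visits form a set of $\delta_{j+1}$-diameter at most $\rho$. The ends of the chain are thus at $\delta_{j+1}$-distance at most $\rho+6u^{j+1}\le2u^{j+2}$. The second property also persists, and we take $\delta'=\delta_m$.
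\end{proof}

\begin{lemma}[General position]\label{lem:gp}
For every finite set $\mathcal B$, there are $c_0>0$ and points $\pi(v,\beta)\in v+[0,1]^m$, indexed by $(v,\beta)\in\Z^m\times\mathcal B$, with the following property. Let $I,J$ be disjoint nonempty sets of indices with $|I|+|J|\le m+1$, and suppose that within each of them the vectors $v$ are at mutual distance at most $4$. Then the convex hulls of $\pi(I)$ and $\pi(J)$ are at distance at least $c_0$.
\end{lemma}

\begin{proof}
Let $\pi(v,\beta)-v$ depend only on $\beta$ and on $v$ modulo $20$, and choose these finitely many offsets generically. If the two hulls are within distance $1$, then all the vectors $v$ involved are within distance $10$ of each other. The at most $m+1$ points then use different offsets, so they are affinely independent and the hulls are disjoint. Up to translation there are only finitely many such configurations.
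\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:snow}]
In addition to \eqref{eq:param}, put
\[
T=\Big\lceil\frac{2}{\eps(m-2\eps)}\Big\rceil,\qquad t=\Big\lceil\frac{m+4}{\eps^2}\Big\rceil,\qquad A=\log k,\qquad r_l=L^{-l}\diam(\X,\delta),\qquad a_l=r_l^\theta.
\]
Take $\pi$ and $c_0$ from Lemma~\ref{lem:gp} with $\mathcal B=\{0,\dots,t\}^T$. They do not depend on $k$. For each $l\ge1$, fix in advance the objects given by Lemma~\ref{lem:allflat} for $r=r_l$, and call the pseudometric $\delta'_l$.

Starting from $f_0=0$, we construct random maps $f_l:\X\to\R^m$ that are always $(a_l/r_l)$-Lipschitz for $\delta$. Steps 1--3 describe the passage from $f_{l-1}$ to $f_l$. All choices other than the noise are made by a fixed deterministic rule.

\emph{Step 1: flatten and perturb.} Define, coordinate by coordinate,
\[
\bar f_l(x)=\min_{y\in\X}\Big\{f_{l-1}(y)+u^{2m}\frac{a_{l-1}}{r_{l-1}}\,\delta'_l(x,y)\Big\}.
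\]
Lemma~\ref{lem:allflat}(a) gives $\|\bar f_l-f_{l-1}\|\le a_{l-1}/2$ everywhere. Let $\xi_l:\X\to[-1,1]^m$ be a noise for $\delta'_l$ at scale $r_{l-1}/(2u^{2m})$, independent of the earlier noises. Set
\[
h_l=\bar f_l+a_{l-1}\xi_l.
\]
For $\delta'_l$, and hence also for $\delta$, the Lipschitz constant of $h_l$ is at most
\begin{equation}\label{eq:liph}
3u^{2m}a_{l-1}/r_{l-1}=3u^{2m}L^{\theta-1}a_l/r_l\le3u^{-m-2}a_l/r_l.
\end{equation}
This is where $\theta<1$ is used.

A \emph{piece of colour $c$} is a $ur_l$-component $U$ of $X_c$ for $\delta$. Put
\[
\chi_U(x)=\big(1-2\delta(x,U)/(ur_l)\big)_+,\qquad U^*=\{x:\chi_U(x)>0\}.
\]
The sets $U^*$ of one colour are disjoint, and each has $\delta'_l$-diameter at most $3u^{m+1}r_l$. By Lemma~\ref{lem:allflat}(a) and \eqref{eq:liph},
\begin{equation}\label{eq:piece}
\diam(U^*,\delta)\le r_{l-1},\qquad\diam h_l(U^*)\le a_l.
\end{equation}

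\emph{Step 2: label the pieces.} Pick $x_U\in U$, and let $v(U)\in\Z^m$ be the coordinatewise integer part of $h_l(x_U)/(Aa_l)$. For $1\le n\le\min\{T,l\}$ and $v\in\Z^m$, define
\[
S_{l,n}=\big\{x:|B(x,r_l)|\ge kL^{-(m/2-\eps)n}\big\},\qquad S_{l,n}(v)=\big\{x\in S_{l,n}:\|h_l(x)-Aa_lv\|\le2Aa_l\big\}.
\]
Whenever $S_{l,n}(v)$ can be covered by $t$ balls of radius $2r_{l-n}$, fix one such cover and number its balls. If a cover has been fixed for $S_{l,n}(v(U))$ and one of its balls meets $U^*$, let $\beta_n(U)\in\{1,\dots,t\}$ be the number of the first such ball. In all other cases, including $l<n\le T$, let $\beta_n(U)=0$. This defines $\beta(U)\in\mathcal B$. Set
\[
z_U=Aa_l\,\pi(v(U),\beta(U)).
\]
By \eqref{eq:piece}, $\|z_U-h_l(x)\|\le2Aa_l$ for $x\in U^*$.

\emph{Step 3: round.} Put $F_m=h_l$. For $c=m-1,\dots,0$, put
\[
F_c=F_{c+1}+\sum_{U\text{ of colour }c}\chi_U\cdot(z_U-F_{c+1}),
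\]
and let $f_l=F_0$. Each $F_c(x)$ is a convex combination of $h_l(x)$ and points $z_U$ with $x\in U^*$. Hence $\|F_c-h_l\|\le2Aa_l$ everywhere. Each summand above is then Lipschitz with constant $\operatorname{Lip}(F_{c+1})+8Aa_l/(ur_l)$, and at most two summands are nonzero on a given pair of points. Together with \eqref{eq:liph}, this gives
\[
\operatorname{Lip}(f_l)\le C(m)\,(A/u)\,a_l/r_l\le a_l/r_l,
\]
as required. If $x\in X_c$, then $F_c(x)=z_U$ for the piece $U$ of colour $c$ that contains $x$. Lemma~\ref{lem:allflat}(b) therefore gives the following.
\begin{quote}
$(**)$ If $\dim_{r_l}(x)=j<m$, then $f_l(x)$ is a convex combination of at most $j+1$ points $z_U$ with $x\in U^*$.
\end{quote}

We have $\|f_l-f_{l-1}\|\le\frac32a_{l-1}+2Aa_l\le2a_{l-1}$. The maps $f_l$ thus converge to a map $f$, and everywhere
\begin{equation}\label{eq:tail}
\|f-f_l\|\le3a_l,\qquad\|f-h_l\|\le3Aa_l.
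\end{equation}
For $x\ne y$, choose $l\ge0$ with $r_{l+1}<\delta(x,y)\le r_l$. Then
\begin{equation}\label{eq:upper}
\|f(x)-f(y)\|\le7a_l\le7L^\theta\delta(x,y)^\theta.
\end{equation}

\emph{Step 4: the covers exist.} For $x\ne y$, let $i(x,y)\ge1$ be the least $i$ with $6r_i<\delta(x,y)$. Let $\mathcal I$ be the set of these indices, so that $|\mathcal I|\le k^2$. We show that, with positive probability, the cover in Step 2 exists for all $i\in\mathcal I$, all $1\le n\le T$, $l=i+n$, and all $v$.

Fix $i$ and $n$. Let $Z$ be a maximal subset of $S_{l,n}$ with mutual distances greater than $2r_l$. This set is not random. The balls $B(z,r_l)$ with $z\in Z$ are disjoint, so $|Z|\le L^{(m/2-\eps)n}$.

Suppose that some $S_{l,n}(v)$ has no cover. Then it contains $t+1$ points at mutual distance greater than $2r_i$. Move each of them by at most $2r_l$ to a point of $Z$. By \eqref{eq:liph}, we obtain an $r_i$-separated set $E\subset Z$ of $t+1$ points with $\diam h_l(E)\le5Aa_l$. By \eqref{eq:tail},
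\begin{equation}\label{eq:together}
\diam h_{l'}(E)\le17Aa_{l'}\qquad\text{for all }i<l'\le l.
\end{equation}

Now fix any $r_i$-separated set $E$ of $t+1$ points. For $l'>i$, it is $r_{l'-1}/(2u^{2m})$-separated for $\delta'_{l'}$, by Lemma~\ref{lem:allflat}(a). The map $\bar f_{l'}$ is determined by the earlier noises. By Lemma~\ref{lem:noise}, the inequality in \eqref{eq:together} for $l'$ has conditional probability at most $(17\lambda AL^{-\theta})^{mt}$. Multiply over the $n$ values of $l'$ and sum over $E\subset Z$. Since $\theta\ge1/2$, the probability of failure for $(i,n)$ is at most
\[
\Big(L^{(m/2-\eps)(t+1)}\big(17\lambda AL^{-\theta}\big)^{mt}\Big)^n\le\Big(L^{m/2-\eps t}(17\lambda A)^{mt}\Big)^n\le k^{-3}.
\]
The last inequality uses $L^{m/2-\eps t}\le k^{-4}$. There are at most $Tk^2$ pairs $(i,n)$, so we can fix an outcome with no failure.

\emph{Step 5: every pair is separated.} Let $x\ne y$ and $i=i(x,y)$. For $n\ge0$, put
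\[
\Psi_n=\log_L\frac{k}{|B(x,r_{i+n})|}+\log_L\frac{k}{|B(y,r_{i+n})|}\in[0,2/\eps].
\]
Let $n\ge1$ be the least integer with $\Psi_n\le(m-2\eps)n$. Then $n\le T$. Write $l=i+n$.

This choice has two consequences. First, one of the two points belongs to $S_{l,n}$, and we may suppose it is $x$. Second, $\Psi_{n-1}\ge(m-2\eps)(n-1)$, so $\Psi_n-\Psi_{n-1}\le m-2\eps$. By \eqref{eq:dim},
\[
\dim_{r_l}(x)+\dim_{r_l}(y)\le m-1.
\]
By $(**)$, the points $f_l(x)$ and $f_l(y)$ lie in the convex hulls of $\{z_U:U\in\mathcal U\}$ and $\{z_V:V\in\mathcal V\}$, respectively. Here $|\mathcal U|+|\mathcal V|\le m+1$, with $x\in U^*$ for all $U\in\mathcal U$ and $y\in V^*$ for all $V\in\mathcal V$.

No $U\in\mathcal U$ and $V\in\mathcal V$ have the same index $(v,\beta)$. Indeed, $x\in S_{l,n}(v(U))$ by \eqref{eq:piece}, so $\beta_n(U)\ne0$ by Step 4. If the indices agreed, one ball of radius $2r_i$ would meet both $U^*$ and $V^*$. This would give $\delta(x,y)\le4r_i+2r_{l-1}\le6r_i$, contrary to the definition of $i$.

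The vectors $v(U)$ are within distance $2$ of $h_l(x)/(Aa_l)$, and likewise for the $v(V)$ and $y$. Lemma~\ref{lem:gp} therefore gives $\|f_l(x)-f_l(y)\|\ge c_0Aa_l\ge7a_l$. Using \eqref{eq:tail} and $\delta(x,y)\le6Lr_i$, we obtain
\[
\|f(x)-f(y)\|\ge a_l\ge\big(6L^{T+1}\big)^{-\theta}\delta(x,y)^\theta.
\]
With \eqref{eq:upper}, the distortion of $f$ on $(\X,\delta^\theta)$ is at most $42L^{\theta(T+2)}\le42\,k^{2\theta/(m-2\eps)+3\eps}$. As $\eps$ can be taken arbitrarily small, the upper bound follows.
\end{proof}

For the lower bounds, put $q=\bar m/2$. Let $P_n$ be the set of vectors in $\Z_{\ge0}^{2q+3}$ that have coordinate sum $n$ and at most $q+1$ nonzero coordinates. Then $|P_n|\le\binom{2q+3}{q+1}(n+1)^q$. The following is the argument of \cite{Mat90}.

\begin{lemma}[Topological obstruction]\label{lem:top}
If $\varphi:P_n\to\R^m$ is $D$-Lipschitz for the Euclidean norms, then there are $z,z'\in P_n$ with disjoint supports such that $\|\varphi(z)-\varphi(z')\|_2\le2D\sqrt{q+1}$.
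\end{lemma}

\begin{proof}
The set $P_n$ consists of the lattice points on the $q$-skeleton of a $(2q+2)$-simplex. Extend $\varphi$ by Kirszbraun's theorem. Since $m\le2q$, the van Kampen--Flores theorem gives two points in disjoint faces with the same image. Each can be rounded to a lattice point of its own face by changing at most $q+1$ coordinates, each by less than $1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:snow}]
Normalize embeddings to be noncontracting and $D$-Lipschitz. For $k$ points at mutual distance $1$, comparing volumes gives $k\le(2D+1)^m$. This proves the bound $ck^{1/m}$.

Next, give $P_n$ the metric $\|z-z'\|_2^\theta$. Nonzero distances are at least $1$, so an embedding is also $D$-Lipschitz for $\|z-z'\|_2$. Points with disjoint supports are at Euclidean distance at least $n/(q+1)$. Lemma~\ref{lem:top} gives $D\ge cn^\theta$. We take $n$ of order $k^{1/q}=k^{2/\bar m}$.
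\end{proof}

\subsection{Proof of Theorem~\ref{thm:float}}

Proposition~\ref{prop:compare} and Theorem~\ref{thm:snow} give
\[
\tau_m(k,M)\le4\sqrt M\,\sigma_m(k,1/2)\le C\sqrt M\,k^{1/m+\eps}.
\]
The bound $Ck^{2/m+\eps}$ is Matou\v{s}ek's. The lower bound $ck^{1/m}$ follows from the volume argument above, applied to the standard basis of $\R^k$.

For the remaining lower bound, encode each integer $0\le a\le n$ by the vector $\omega(a)\in\{0,\dots,M\}^{\lceil n/M\rceil}$ with coordinates
\[
\omega(a)_i=\min\big\{M,\ (a-(i-1)M)_+\big\}.
\]
Then $\|\omega(a)-\omega(a')\|_2\le|a-a'|$. The vector $\omega(a)$ has $\lceil a/M\rceil$ nonzero coordinates, which sum to $a$. Hence, for $a\ge1$,
\[
\|\omega(a)\|_2^2\ge a^2/\lceil a/M\rceil\ge a\min\{a,M\}/2.
\]
Apply $\omega$ to each coordinate of the points of $P_n$. This maps $P_n$ injectively, with Lipschitz constant at most $1$, onto a set $\X_n\subset\R^d_{0,M}$, where $d=(2q+3)\lceil n/M\rceil$.

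If $z,z'\in P_n$ have disjoint supports, then in some coordinate $z_i\ge n/(q+1)$ and $z'_i=0$. Their images in $\X_n$ are therefore at distance at least $c\min\{n,\sqrt{nM}\}$. Lemma~\ref{lem:top} yields
\begin{equation}\label{eq:lower}
\tau_m(\X_n)\ge c(m)\min\big\{n,\sqrt{nM}\big\}.
\end{equation}
Taking $n$ of order $k^{2/\bar m}$ completes the proof. \qed

\appendix[Proof of Corollary~\ref{cor:fixed}]

\begin{lemma}[Bounded ratio of distances]\label{lem:spread}
If $(\X,\delta)$ has $k$ points and all nonzero distances lie in $[1,\Phi]$, then $\tau_m(\X)\le C(m,\eps)\,k^{2\eps}\max\{k^{1/m},\Phi\}$ for every $\eps>0$.
\end{lemma}

\begin{proof}
In view of the embedding into the line, we may assume that $\Phi\le k$ and that $k$ is large. Put $K=k^\eps$, $s_i=K^i$ and $D=K\max\{k^{1/m},\Phi\}$. Let $Q\le1/\eps+1$ be the least integer with $s_Q>\Phi$. Note that $s_Q\le D$.

Take independent noises $\xi_i:\X\to[-1,1]^m$ at the scales $s_0,\dots,s_Q$. The map $g=(Q+1)^{-1}\sum_is_i\xi_i$ is $1$-Lipschitz. Let $t=\lceil2/\eps\rceil$. By Lemma~\ref{lem:noise}, the probability that some $s_i$-separated set of $t+1$ points has an image of diameter at most $s_i/D$ is at most
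\[
k^{t+1}\big(\lambda(Q+1)/D\big)^{mt}=o(1).
\]
Fix $g$ for which this happens for no $i$.

Let $E$ be a nonempty fibre of the integer part $\lfloor g\rfloor$, and let $Z_i$ be a maximal $s_i$-separated subset of $E$. Subdividing the unit cube shows that $|Z_i|\le t(2D/s_i)^m$. Also $Z_0=E$ and $|Z_Q|=1$. Link each point of $Z_{i-1}$ to a nearest point of $Z_i$, and keep only the nodes lying above points of $Z_0$. This gives a tree with leaf set $E$. The leaves below a node of level $i$ form a set of diameter at most $4s_i$.

We arrange these sets in cubes from the leaves upwards, starting with cubes of side zero. At a node of level $i$, surround the cube of each child by a margin $s_{i-1}$ and round its side up to a power of two. Placing the largest first, pack the resulting cubes into a cube of at most $2^m$ times their total volume. The depth is bounded, so the root cube has volume at most $C\sum_i|Z_i|s_i^m\le C'D^m$. Two leaves whose lowest common ancestor has level $i$ are placed at distance at least $s_{i-1}$. After scaling, we obtain $e:E\to[0,1/2]^m$ with
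\[
\|e(x)-e(y)\|\ge c\,\delta(x,y)/(KD).
\]

Do this on every fibre and set $\varphi=\lfloor g\rfloor+e$. Nonzero distances are at least $1$, so $\varphi$ is $3$-Lipschitz. Points of different fibres have images at distance at least $1/2\ge\delta(x,y)/(2D)$. The distortion is thus $O(KD)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Nonzero distances in $\R^d_{0,M}$ lie in $[1,2M\sqrt d]$. The upper bound follows from Lemma~\ref{lem:spread} and Theorem~\ref{thm:float}.

For the lower bound, first take $k$ points of $\{0,1\}^{\lceil\log_2k\rceil}$. Comparing volumes gives distortion at least $ck^{1/m}/\sqrt{\log k}$. Next, apply \eqref{eq:lower} with $n=\min\{\lfloor ck^{2/m}\rfloor,\,M\lfloor d/(m+3)\rfloor\}$, where $c=c(m)$ is small. For large $k$, the set $\X_n$ has at most $k$ points and fits in $\R^d_{0,M}$. Its distortion is at least a constant multiple of $\min\{M\sqrt d,\sqrt M\,k^{1/m},k^{2/m}\}$.
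\end{proof}

\end{document}
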